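# A stochastic SQP method that reaches proximally stationary points of constrained problems with upper-$\mathcal C^2$ objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimization in $\mathbb R^n$ with an upper-$\mathcal C^2$ objective $r$, smooth equality constraints and a compact convex set constraint. Wang, Aravena and Petra proved that the accumulation points of a stochastic sequential quadratic programming (SQP) method are almost surely Clarke KKT points. Such points can have feasible descent directions. We add random trial steps, evaluated with stochastic subgradients alone. With the same sample growth and weaker assumptions on the constraints, every accumulation point $\bar x$ then minimizes $r+\frac L2\|\cdot-\bar x\|^2$ over the whole feasible set, for some finite $L$. This is strictly stronger than directional stationarity. For a polyhedral set constraint under LICQ we also prove a rate. Given an integer parameter $q$, we obtain $L=O(n/q)$, and $\mathrm e^{O(q)}\epsilon^{-4}$ samples reduce the violation of this property to $O(\epsilon^2)$ and the KKT residual to $\epsilon$. Every randomized method needs $\mathrm e^{\Omega(n/L)}$ queries, so the exponent has the optimal order and polynomial complexity begins at $L\asymp n/\log n$.

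## 1. Introduction

This paper concerns the constrained stochastic program

$$\underset{x\in C}{\text{minimize}}\quad r(x)=\mathbb E[R(x,\xi)]\qquad\text{subject to}\quad c(x)=0. \tag{1.1}$$

The set $C\subset\mathbb R^n$ is compact and convex, and $c:\mathbb R^n\to\mathbb R^m$ has a Lipschitz Jacobian. The objective is upper-$\mathcal C^2$, that is, locally a concave function plus a quadratic [19]. Pointwise minima of smooth functions and regularized recourse functions of two-stage programs are typical examples.

Wang, Aravena and Petra [21] proposed a stochastic SQP method for (1.1). Their main theorem says that, with probability 1, each accumulation point satisfies the Karush–Kuhn–Tucker (KKT) conditions for *some* Clarke subgradient. It assumes summable variances, essentially bounded subgradient estimates, consistent linearized constraints, and the linear independence constraint qualification (LICQ) at accumulation points. The conclusion does not exclude first-order descent. For $r(x)=\min\{x^2,-x\}$ on $[-1,1]$, their method with exact gradients, unit steps and quadratic coefficient 4 gives $x_{k+1}=x_k/2$ from any $x_0\in(-1,0)$. The limit is $0$, and $r$ has slope $-1$ to the right of it.

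Later stochastic methods reach approximate critical points of difference-of-convex (DC) problems with $O(\epsilon^{-4})$ samples [7, 14]. The same order is known under nonlinear equality constraints when the stochastic term is smooth [15]. Upper-$\mathcal C^2$ integrands have been treated under a Kurdyka–Łojasiewicz condition [2]. For weakly *convex* objectives, Davis and Drusvyatskiy [8] measure progress by the Moreau envelope. Their argument uses convexity of the proximal subproblem, which can fail in (1.1) for every proximal parameter.

Another line of work seeks directional (B-)stationary points, at which no feasible descent direction exists. The methods in [9, 18] require a finite maximum structure. Beck and Hallak [3, 4] search along positive spanning directions of polyhedra. Yuan [22] obtains quadratic lower bounds at coordinate-wise stationary points under an extra curvature condition. The closest results are due to Greenstein and Hallak. They show that one random trial step per iteration makes accumulation points directionally stationary [11], and they give finite-time directional guarantees using exact line searches [12]. Both papers use exact objective values and keep the iterates in a convex feasible set.

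We strengthen the conclusion of [21] to *proximal stationarity*:

$$r(y)\ge r(\bar x)-\tfrac L2\|y-\bar x\|^2\quad\text{for every feasible }y. \tag{1.2}$$

Theorem 3.4 proves (1.2) at all accumulation points, for general $C$ and without assuming consistent linearizations. That step adapts the exploration idea of [11] to sampled subgradients and infeasible iterates. Our main result, Theorem 4.4, bounds the violation of (1.2) after finitely many samples when $C$ is a polytope and LICQ holds. For $L=O(n)$ the sample bound is $O(\epsilon^{-4})$ with no explicit dependence on $n$. Theorem 5.1 shows that the exponential cost of a smaller $L$ is necessary. We know of no earlier polynomial bound for (1.2) in the setting of (1.1), nor of this tradeoff.

Section 2 collects assumptions and stationarity notions. Section 3 gives the algorithm and its almost sure convergence. Section 4 proves the complexity bound, Section 5 the lower bounds, and Section 6 concludes.

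## 2. Background and notations

We write $\|\cdot\|$ for the Euclidean norm, $a_+$ for the componentwise positive part, $\bar\partial r$ for the Clarke subdifferential and $\mathcal N_C$ for the normal cone. Let $D>0$ be the diameter of $C$ and $J(x)$ the Jacobian of $c$. The case $m=0$ is allowed. Set

$$X=\{x\in C:c(x)=0\},\qquad T(x)=\{u\in C-x:J(x)u=0\}.$$

Two assumptions hold throughout.

**Assumption 2.1.** The set $C$ is compact and convex, $X\neq\emptyset$, $r$ is Lipschitz and upper-$\mathcal C^2$ near $C$, and $c$ is continuously differentiable. There are $\rho>0$ and $H\ge0$ such that, for all $x,y\in C$ and $g\in\bar\partial r(x)$,

$$r(y)\le r(x)+g^T(y-x)+\tfrac\rho2\|y-x\|^2, \tag{2.1}$$

$$\|c(y)-c(x)-J(x)(y-x)\|_1\le\tfrac H2\|y-x\|^2. \tag{2.2}$$

**Assumption 2.2.** We can draw independent samples of a measurable map $g(x,\xi)$. For all $x\in C$, it satisfies $g(x):=\mathbb E\,g(x,\xi)\in\bar\partial r(x)$ and $\mathbb E\|g(x,\xi)\|^2\le G^2$, where $G>0$.

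As in [21], the algorithm uses $\rho$ and $H$. It also uses $G$ and $D$.

Let $x,x+u\in C$. Wherever the Lipschitz function $t\mapsto r(x+tu)$ is differentiable in $(0,1)$, inequality (2.1) forces its derivative to be $g(x+tu)^Tu$. Hence, for $t$ uniform on $[0,1]$ and independent of $\xi$,

$$r(x+u)-r(x)=\mathbb E\,[g(x+tu,\xi)^Tu]. \tag{2.3}$$

In particular, $r$ is $G$-Lipschitz on $C$. Sampling along a segment in this way comes from [23].

For $x\in C$, define the *proximal gap* and its linearized version by

$$\Gamma_L(x)=\max_{y\in X}\Big(r(x)-r(y)-\tfrac L2\|y-x\|^2\Big)_+,\qquad \hat\Gamma_L(x)=\max_{u\in T(x)}\Big(r(x)-r(x+u)-\tfrac L2\|u\|^2\Big).$$

The function $\Gamma_L$ is continuous, nonincreasing in $L$, and at most $G^2/(2L)$. On $X$ it is the difference between $r$ and the Moreau envelope of the constrained problem. A point $\bar x\in X$ is *proximally stationary* if $\Gamma_L(\bar x)=0$ for some $L$, which is (1.2).

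Every local minimizer is proximally stationary, and (1.2) implies $r'(\bar x;d)\ge0$ for all $d$ tangent to $X$. The latter property is strictly weaker, as $-|x|^{3/2}$ at $0$ shows.

We call $x\in C$ *qualified* if one of the following holds:

- $c(x)=0$ and $0\in\operatorname{int}J(x)(C-x)$, which is Robinson's condition;
- $c(x)\ne0$ and $\|c(x)+J(x)d\|_1<\|c(x)\|_1$ for some $d\in C-x$.

LICQ at $x$ implies $0\in\operatorname{int}J(x)(C-x)$, so it makes $x$ qualified in either case.

By (2.1), a point satisfying (1.2) minimizes the smooth function $g^Ty+\frac{\rho+L}2\|y-\bar x\|^2$ over $X$ for each $g\in\bar\partial r(\bar x)$. Robinson's condition guarantees multipliers at such a minimizer [5, Theorem 3.9]. A qualified proximally stationary point therefore satisfies the KKT conditions for *every* Clarke subgradient.

The next lemma is a standard error bound.

**Lemma 2.3.** *If $\bar x$ is qualified, there are $\kappa,\eta>0$ such that every $x\in C$ near $\bar x$ has the following properties.*

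*(R1) For each $z\in[0,\min\{\|c(x)\|_1,\eta\}]$, some $d\in C-x$ satisfies $\|d\|\le\kappa z$ and $\|c(x)+J(x)d\|_1\le\|c(x)\|_1-z$.*

*(R2) If $\|c(x)\|_1\le\eta$, then $\operatorname{dist}(d,T(x))\le\kappa\|J(x)d\|_1$ for all $d\in C-x$.*

*Proof.* We take $\kappa=D/\eta$ in both cases. Suppose $c(\bar x)\ne0$. By continuity there are $y\in C$ and $\eta>0$ with $\|c(x)+J(x)(y-x)\|_1<\|c(x)\|_1-\eta$ near $\bar x$. Then (R2) is vacuous, and $d=(z/\eta)(y-x)$ gives (R1) by convexity.

Suppose $c(\bar x)=0$. The support function of the compact convex set $J(x)(C-x)$ is continuous in $x$, uniformly on bounded sets. So for $x$ near $\bar x$ these sets contain a common $\ell_1$ ball of radius $\eta$ about $0$. For (R1) with $c(x)\neq0$, choose $d'\in C-x$ with $J(x)d'=-\eta c(x)/\|c(x)\|_1$ and let $d=(z/\eta)d'$. For (R2), let $a=J(x)d\ne0$ and choose $d'\in C-x$ with $J(x)d'=-\eta a/\|a\|_1$. The point $(\eta d+\|a\|_1d')/(\eta+\|a\|_1)$ lies in $T(x)$, within $D\|a\|_1/\eta$ of $d$. ∎

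Both properties persist when $\kappa$ increases or $\eta$ decreases. One pair $(\kappa,\eta)$ therefore works near any compact set of qualified points.

## 3. Stochastic optimization with a general convex set constraint

### 3.1. Algorithm description

We use the merit function $\varphi(x,\theta)=r(x)+\theta\|c(x)\|_1$. Given a penalty parameter $\theta_k$ and a deterministic sample size $N_k\geq1$, put

$$\alpha_k=2(\rho+\theta_kH),\qquad M_k=G^2/N_k,\qquad h_k=\lceil\tfrac12\log_2N_k\rceil .$$

Let $\mathbb E_k$ denote expectation given the history before iteration $k$. Let $\bar g_k$ be an average of $N_k$ samples of $g(x_k,\xi)$, projected onto the ball of radius $G$ about $0$. Its error $e_k=\bar g_k-g(x_k)$ satisfies $\mathbb E_k\|e_k\|^2\le M_k$.

The SQP step $d_k$ solves Fletcher's $\ell_1$ subproblem [10], which is always feasible:

$$\underset{d\in C-x_k}{\text{minimize}}\quad\Phi_k(d)=\bar g_k^Td+\theta_k\|c(x_k)+J(x_k)d\|_1+\tfrac{\alpha_k}2\|d\|^2. \tag{3.1}$$

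Its predicted decrease is $P_k=\Phi_k(0)-\Phi_k(d_k)$. Strong convexity and the optimality conditions of (3.1) give

$$P_k\ge\tfrac{\alpha_k}2\|d_k\|^2,\qquad \mathcal K_k:=\operatorname{dist}\big(0,\ g(x_k)+\operatorname{range}J(x_k)^T+\mathcal N_C(x_k+d_k)\big)\le\alpha_k\|d_k\|+\|e_k\|. \tag{3.2}$$

The step competes with a list $U_k$ of *probes*. A probe is a vector $u\in T(x_k)$ together with a level $h\in\{0,\dots,h_k\}$. The list always contains a *global probe* of level 0, the projection onto $T(x_k)$ of a uniform point in the ball of radius $2D$ about $0$. It may contain up to $2h+1$ further probes of each level $h$. These are specified in Section 4 and are arbitrary for now.

For a probe $u$ of level $h$, form three independent averages, each of $\lceil2^{-h/2}N_k\rceil$ fresh independent copies of the random variable in (2.3). Let $\bar\Delta_u$ be their median, following the median-of-means idea of [16]. The margin and score of the probe are

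$$\tau_u=4^hM_k/\alpha_k,\qquad S_u=-\bar\Delta_u-\tfrac{\alpha_k}2\|u\|^2-\tau_u. \tag{3.3}$$

**Algorithm 3.1 (Stochastic SQP with probes).** Choose $x_0\in C$, $\theta_0>0$ and $\{N_k\}$. For $k=0,1,\dots$:

1. Compute $\bar g_k$, $d_k$ and $P_k$.
2. Draw $U_k$ and compute the scores (3.3).
3. If $P_k\ge\max_uS_u$, set $x_{k+1}=x_k+d_k$. Otherwise set $x_{k+1}=x_k+u$ for a probe of largest score.
4. If $P_k<\|c(x_k)\|_1$, set $\theta_{k+1}=2\theta_k$. Otherwise set $\theta_{k+1}=\theta_k$.

No objective values are needed. Since $2^{-h/2}N_k\ge1$ for $h\le h_k$ and $\sum_h(2h+1)2^{-h/2}<20$, iteration $k$ uses at most $124N_k$ samples.

### 3.2. Convergence analysis

The true gain offered by the probes is

$$Q_k=\max_{u\in U_k}\big(r(x_k)-r(x_k+u)-\alpha_k\|u\|^2-2\tau_u\big)_+ .$$

**Lemma 3.1.** *There are random variables $\mathcal E_k\ge0$ with $\mathbb E_k\mathcal E_k\le44M_k/\alpha_k$ and*

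$$\varphi(x_k,\theta_k)-\varphi(x_{k+1},\theta_k)\ge\max\{P_k,Q_k\}-\mathcal E_k .$$

*Proof.* Write $x,\alpha,\varphi(\cdot)$ for $x_k,\alpha_k,\varphi(\cdot,\theta_k)$. By (2.1), (2.2) and $\rho+\theta_kH=\alpha/2$,

$$\varphi(x)-\varphi(x+d_k)\ge P_k+e_k^Td_k+\tfrac\alpha4\|d_k\|^2\ge P_k-\|e_k\|^2/\alpha .$$

For a probe $u$, let $e_u=|\bar\Delta_u-r(x+u)+r(x)|/\|u\|$, with $e_u=0$ if $u=0$. Let $\mathcal E_u=(e_u^2/\alpha-\tau_u)_+$. Then $e_u\|u\|\le\frac\alpha4\|u\|^2+\tau_u+\mathcal E_u$. Using $J(x)u=0$ and (2.2), we obtain

$$\varphi(x)-\varphi(x+u)\ge r(x)-r(x+u)-\tfrac\alpha4\|u\|^2\ge S_u-\mathcal E_u,$$

$$S_u\ge r(x)-r(x+u)-\alpha\|u\|^2-2\tau_u-\mathcal E_u .$$

Since $P_k\ge0$, step 3 gives the claimed inequality with $\mathcal E_k=2(\|e_k\|^2/\alpha+\sum_u\mathcal E_u)$.

Condition on $U_k$. Each of the three averages for a probe of level $h$ has mean square error at most $2^{h/2}M_k\|u\|^2$. If the error of the median exceeds a threshold, so do the errors of two of the averages. Chebyshev's inequality gives $\mathbb P(e_u^2>t)\le3\cdot2^hM_k^2/t^2$. Integrating over $t\ge4^hM_k$ bounds the mean of $\mathcal E_u$ by $3\cdot2^{-h}M_k/\alpha$. As $\sum_h(2h+1)2^{-h}=6$, we get $\mathbb E_k\mathcal E_k\le2(1+3+18)M_k/\alpha$. ∎

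The next lemma controls the penalty parameter.

**Lemma 3.2.** *If $x_k$ satisfies (R1) and $\theta_k\ge2\kappa G$, then*

$$P_k\ge\frac{\theta_k}4\min\Big\{\|c(x_k)\|_1,\ \eta,\ \frac{\theta_k}{2\alpha_k\kappa^2}\Big\}. \tag{3.4}$$

*Hence there is $\theta^*\ge4\kappa G$, depending only on $\rho,H,G,\kappa,\eta$ and $\max_C\|c\|_1$, such that (R1) and $\theta_k\ge\theta^*$ imply $P_k\ge\|c(x_k)\|_1$.*

*Proof.* Let $z$ be the minimum in (3.4) and take $d$ from (R1). Then

$$P_k\ge\Phi_k(0)-\Phi_k(d)\ge\theta_kz-G\kappa z-\tfrac12\alpha_k\kappa^2z^2\ge\theta_kz/4 .$$

The second claim follows because $c$ is bounded on $C$ and $\theta^2/(\rho+\theta H)\to\infty$ as $\theta\to\infty$. ∎

We now pass from the linearized gap to the true one.

**Lemma 3.3.** *If $x\in C$ satisfies (R2) and $\|c(x)\|_1\le\eta$, then*

$$\Gamma_{L+G\kappa H}(x)\le\hat\Gamma_L(x)+G\kappa\|c(x)\|_1.$$

*Proof.* Let $y\in X$ and $d=y-x$, and let $u$ be the projection of $d$ onto $T(x)$. This set is convex and contains $0$, so $\|u\|\le\|d\|$. By (R2) and (2.2), $\|u-d\|\le\kappa(\|c(x)\|_1+\frac H2\|d\|^2)$. Therefore

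$$r(x)-r(y)\le r(x)-r(x+u)+G\|u-d\|\le\hat\Gamma_L(x)+\tfrac{L+G\kappa H}2\|d\|^2+G\kappa\|c(x)\|_1 .$$

Maximize over $y$ and note that $\hat\Gamma_L\ge0$. ∎

**Theorem 3.4.** *Suppose $\sum_kM_k<\infty$. With probability 1, the following implication holds. If all accumulation points of $\{x_k\}$ are qualified, then $\theta_k$ is eventually constant, $c(x_k)\to0$, and $\Gamma_L(x_k)\to0$ for some finite $L$. In particular, every accumulation point is feasible and proximally stationary.*

*Proof.* We first record three almost sure facts.

(a) Since $\alpha_k\ge2\rho$, Lemma 3.1 gives $\sum_k\mathcal E_k<\infty$.

(b) For uniformly bounded nonnegative adapted variables, a series and the series of its conditional expectations converge on the same event, up to a null set [13, Corollary 2.3]. Since $0\le Q_k\le GD$, finiteness of $\sum_kQ_k$ implies that of $\sum_k\mathbb E_kQ_k$.

(c) Put $\gamma_k=\hat\Gamma_{2\alpha_k}(x_k)$ and $G_k=G+2\alpha_kD$. The function maximized in $\gamma_k$ is $G_k$-Lipschitz on $T(x_k)$ and vanishes at $0$, so $\gamma_k\le G_kD$. With probability $(\gamma_k/(4G_kD))^n$, the uniform point defining the global probe lies within $\gamma_k/(2G_k)$ of a given maximizer. Its projection then does too. Hence

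$$\mathbb E_kQ_k+\frac{2M_k}{\alpha_k}\ge\frac{\gamma_k}2\Big(\frac{\gamma_k}{4G_kD}\Big)^n. \tag{3.5}$$

Fix a realization on which these facts hold and all accumulation points are qualified. The accumulation points form a compact set. So (R1) and (R2) hold at $x_k$ for all large $k$, with common constants. By Lemma 3.2, $\theta_k$ doubles finitely often. For large $k$ we thus have $\alpha_k=\alpha$ and $\|c(x_k)\|_1\le P_k$.

Summing Lemma 3.1 and using (a) gives $\sum_k\max\{P_k,Q_k\}<\infty$. It follows that $c(x_k)\to0$ and, by (b), that $\mathbb E_kQ_k\to0$. Now (3.5) yields $\gamma_k\to0$, and Lemma 3.3 yields $\Gamma_L(x_k)\to0$ with $L=2\alpha+G\kappa H$. Continuity of $c$ and $\Gamma_L$ finishes the proof. ∎

## 4. Stochastic optimization with a polyhedral set constraint

The global probe is a blind search, and (3.5) is exponentially weak in $n$. Section 5 shows that an exponential cost is unavoidable for general $C$. We now construct efficient probes when $C$ is a polytope, described by linear inequalities with unit normals. This covers the standard form of nonlinear programming, with equalities and bounds. Let $p=n-m\ge1$.

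Fix $\delta>0$. Let the rows of $A(x)$ be the outer normals of the inequalities whose slack at $x$ is at most $\delta$. Suppose the rows of $J(x)$ and $A(x)$ are jointly linearly independent, and let $Z$ be an orthonormal basis of their common null space. Then $u\mapsto(-A(x)u,Z^Tu)$ maps $\ker J(x)$ bijectively onto $\mathbb R^p$. Let $B=B(x)$ be its inverse, multiplied by a positive number so that $\|B\|=1$.

For $u=Bw$, the selected inequalities read $w_i\ge-\ell_i$ with $\ell_i\ge0$. Set $\ell_i=\infty$ for the other coordinates, and let

$$W=\{w\in\mathbb R^p:w\ge-\ell\},\qquad W_\delta=\{w\in W:\|w\|\le\delta\}.$$

The remaining inequalities have slack greater than $\delta$, so

$$BW_\delta\subset T(x)\subset BW. \tag{4.1}$$

**Assumption 4.1.** There are $\kappa,\eta,\delta>0$ and $\chi\ge1$ such that every $x\in C$ satisfies (R1) and (R2). If $\|c(x)\|_1\le\eta$, then $B(x)$ is defined and $\|w\|\le\chi\|B(x)w\|$ for all $w$.

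Such constants exist whenever LICQ holds on $X$ and the infeasible points of $C$ are qualified. Lemma 2.3 supplies (R1) and (R2). If the last requirement failed for $\eta=\delta=1/j$ and $\chi=j$, for all large $j$, a subsequence of the offending points would share one matrix $A$ and converge to a point of $X$. The rows of $A$ would be active there, contradicting LICQ.

Assumption 4.1 holds for the rest of this section. Enlarging $\kappa$ and the value of $\rho$ used by the algorithm, we also assume $\kappa\eta\ge\delta$ and $\rho\ge2G/\delta$. Thus

$$\alpha_k\delta\ge4G. \tag{4.2}$$

### 4.1. Algorithm description

Fix $q\in\{1,\dots,p\}$. Partition $\{1,\dots,p\}$ into nonempty blocks $I_1,\dots,I_q$ of size at most $2p/q$. Whenever $B=B(x_k)$ is defined, put $\omega=\sqrt{M_k}/\alpha_k$ and add the following probes to $U_k$.

**Algorithm 4.1 (Local probes).**

1. For each block $b$, independently draw an index $i_b$ uniformly from $I_b$ and two integers $\mu_b,\nu_b\ge1$. Each integer takes the value $a$ with probability $2^{-a}$.
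2. For $j=0,\dots,h_k$, set $s_i=\mu_b2^j\omega/\sqrt p$ for $i\in I_b$, and $\beta_i=\min\{\ell_i,s_i\}$. With fresh randomness, draw $\zeta^j\in\mathbb R^p$ with independent coordinates
$$\zeta_i=\begin{cases}-\beta_i&\text{with probability }s_i^2/(s_i^2+\beta_i^2),\\ s_i^2/\beta_i&\text{otherwise.}\end{cases} \tag{4.3}$$
3. For $0\le j,l\le h_k$, with $\mathbf e_i$ the unit vectors, let
$$w^{jl}=\zeta^j+\frac{2^l\omega}{\sqrt q}\sum_{b=1}^q(\nu_b-1)\,\mathbf e_{i_b}\in W.$$
If $Bw^{jl}\in T(x_k)$, add it to $U_k$ with level $\max\{j,l\}$.

The variable (4.3) vanishes if $\beta_i=0$. Otherwise it has mean $0$ and variance $s_i^2$, and it lands exactly on a nearby bound with high probability. This lets a probe hit the unknown face containing a proximal point. The jumps in step 3 detect descent that leaves the bounds.

### 4.2. Convergence analysis

We first treat a single block.

**Lemma 4.2.** *Let $I$ be a block, let $v\in\mathbb R^I$ satisfy $v\ge-\ell$, and draw $\zeta\in\mathbb R^I$ from (4.3) with a common scale $s>0$, $s\ge4\|v\|$. There is an event $F$ with $\mathbb P(F)\ge1/\mathrm e$ on which $\zeta_i=v_i$ whenever $v_i=-\ell_i$. Moreover, for all $a\in\mathbb R$ and $\lambda\ge0$,*

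$$\mathbb E[(a+\Xi)_+\mid F]\ge\tfrac12a_+,\qquad\text{where}\quad\Xi=v^T\zeta-\|v\|^2+5\|v_+\|^2+\lambda\big(2|I|s^2-\|\zeta\|^2\big).$$

*Proof.* Let $I'=\{i\in I:\beta_i\le4|v_i|\}$, and let $F$ be the event that $\zeta_i=-\beta_i$ for all $i\in I'$. Then

$$\mathbb P(F)=\prod_{i\in I'}(1+\beta_i^2/s^2)^{-1}\ge\exp(-16\|v\|^2/s^2)\ge1/\mathrm e.$$

If $v_i=-\ell_i$, then $\beta_i=\ell_i=|v_i|$. So $i\in I'$, and $\zeta_i=v_i$ on $F$.

Consider $i\in I'$ on the event $F$. If $v_i\le0$, then $|v_i|\le\beta_i$ and $v_i\zeta_i\ge v_i^2$. If $v_i>0$, then $v_i\zeta_i\ge-4v_i^2$. Put $Y=\sum_{i\notin I'}v_i\zeta_i$ and $V=\sum_{i\notin I'}v_i^2$. On $F$ we obtain

$$\Xi\ge Y-V+\lambda\big(2|I|s^2-\|\zeta\|^2\big). \tag{4.4}$$

The variable $Y$ is independent of $F$. Its summands are independent and centered, and they are bounded by $|v_i|s^2/\beta_i\le s^2/4$. Since $V\le s^2/16$,

$$\mathbb EY^2=s^2V,\qquad\mathbb EY^4\le3s^4V^2+s^6V/16\le s^6V/4 .$$

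If $V>0$, Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge2V$. In all cases, therefore, $\mathbb EY_+\ge V$.

For $0\le a'\le V$, this yields $\mathbb E(a'+Y-V)_+\ge\mathbb EY_+-(V-a')\ge a'$. For $a'>V$, it yields $\mathbb E(a'+Y-V)_+\ge\max\{a'-V,V\}\ge a'/2$.

The claim is trivial for $a<0$. For $a\ge0$, take $a'=a+2\lambda|I|s^2$. Using (4.4) and $\mathbb E[\|\zeta\|^2\mid F]\le|I|s^2$, we get

$$\mathbb E[(a+\Xi)_+\mid F]\ge a'/2-\lambda|I|s^2=a/2.\qquad∎$$

The following estimate replaces (3.5).

**Lemma 4.3.** *Let $\Lambda=6400\,\alpha_kp/q$. If $\|c(x_k)\|_1\le\eta$, then*

$$\hat\Gamma_{\chi^2\Lambda}(x_k)\le700^q\,\mathbb E_kQ_k+56M_k/\alpha_k .$$

*Proof.* We condition on the history and write $x,\alpha,Q$ for $x_k,\alpha_k,Q_k$. Note that $2^{h_k}\omega\ge G/\alpha$ and that a probe of level $h$ has margin $4^h\alpha\omega^2$.

*Step 1: a bound on the face of a proximal point.* Define $f(w)=r(x+Bw)-r(x)$ on $W_\delta$. Let $v$ minimize $f+\frac\Lambda2\|\cdot\|^2$ over $W_\delta$, with value $-\gamma\le0$. Put $\Lambda'=\Lambda+\rho\le2\Lambda$. From $\gamma+\frac\Lambda2\|v\|^2=-f(v)\le G\|v\|$ and (4.2),

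$$\gamma\le G\|v\|,\qquad\|v\|\le2G/\Lambda<\delta,\qquad\Lambda'\|v\|\le4G. \tag{4.5}$$

A maximizer $u$ in $\hat\Gamma_{\chi^2\Lambda}(x)$ has $\|u\|\le2G/(\chi^2\Lambda)$. By (4.1), $u=Bw$ with $w\in W$, and $\|w\|\le\chi\|u\|\le\delta$. Hence $\hat\Gamma_{\chi^2\Lambda}(x)\le\gamma$, and it suffices to bound $\gamma$.

Let $\tilde g=B^Tg(x+Bv)$. By (2.1),

$$f(w)\le f(v)+\tilde g^T(w-v)+\tfrac\rho2\|w-v\|^2\quad\text{on }W_\delta,$$

with equality at $v$. So $v$ also minimizes the right-hand side plus $\frac\Lambda2\|w\|^2$. Since $\|v\|<\delta$, this gives $\tilde g_i=-\Lambda v_i$ whenever $v_i>-\ell_i$.

Call $w\in W$ *compatible* if $w_i=v_i$ whenever $v_i=-\ell_i$. For compatible $w\in W_\delta$ we have $\tilde g^T(w-v)=-\Lambda v^T(w-v)$, and thus

$$-f(w)\ge\gamma+\Lambda'\big(v^Tw-\tfrac12\|v\|^2\big)-\tfrac\rho2\|w\|^2.$$

We claim that every compatible $w=w^{jl}$ satisfies

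$$Q\ge\gamma+\Lambda'\big(v^Tw-\tfrac12\|v\|^2\big)-2\alpha\|w\|^2-2\alpha(4^j+4^l)\omega^2. \tag{4.6}$$

If $\|w\|\le\delta$, then $Bw\in U_k$ by (4.1), and (4.6) follows from the preceding display. If $\|w\|>\delta$, then (4.5) and (4.2) bound the right-hand side by $(5G-2\alpha\delta)\|w\|<0\le Q$.

Now fix the least $j\ge0$ with $4^j\omega^2\ge16(p/q)\|v\|^2$. By (4.5), $4\sqrt{p/q}\,\|v\|\le G/\alpha$, so $j\le h_k$. Also

$$4^j\omega^2\le\omega^2+64(p/q)\|v\|^2. \tag{4.7}$$

Write $\zeta=\zeta^j$.

*Step 2: the jumps.* Condition on $\mu$, on a compatible value of $\zeta$, and on the indices $i_b$. Set

$$t^*=\frac{\Lambda'}{8\alpha}\sum_b(v_{i_b})_+\mathbf e_{i_b}.$$

Let $l\ge0$ be least with $2^l\omega\ge\|t^*\|/4$. Since $\|t^*\|\le G/(2\alpha)$, we have $l\le h_k$. Moreover $4^l\omega^2\le\omega^2+\|t^*\|^2/4$.

Obtain $t$ by rounding each entry of $t^*$ down to a multiple of $2^l\omega/\sqrt q$. Then $\|t-t^*\|^2\le4^l\omega^2$. We have $w^{jl}=\zeta+t$ for a value of $\nu$ with

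$$\sum_b\nu_b\le q+q\|t^*\|/(2^l\omega)\le5q.$$

This value has probability at least $32^{-q}$.

The vector $t$ is supported where $v_i>0$. So $\zeta+t$ is compatible, and

$$\Lambda'v^Tt-4\alpha\|t\|^2-2\alpha4^l\omega^2=4\alpha\big(\|t^*\|^2-\|t-t^*\|^2\big)-2\alpha4^l\omega^2\ge2\alpha\|t^*\|^2-6\alpha\omega^2.$$

Because $|I_b|\le2p/q$, the mean of $2\alpha\|t^*\|^2$ over the indices $i_b$ is at least

$$\frac{q\Lambda'^2}{64\alpha p}\|v_+\|^2\ge5\Lambda'\|v_+\|^2.$$

Insert $\|\zeta+t\|^2\le2\|\zeta\|^2+2\|t\|^2$ in (4.6), and average over $\nu$ and the indices. Since $Q\ge0$, every compatible $\zeta$ satisfies

$$32^q\,\mathbb E[Q\mid\mu,\zeta]\ge\Psi_+, \tag{4.8}$$

where

$$\Psi=\gamma+\Lambda'\big(v^T\zeta-\tfrac12\|v\|^2+5\|v_+\|^2\big)-4\alpha\|\zeta\|^2-2\alpha4^j\omega^2-6\alpha\omega^2.$$

*Step 3: combining the blocks.* Let $v^b$ be the restriction of $v$ to $I_b$, and let $s=2^j\omega/\sqrt p\ge4\|v\|/\sqrt q$. Consider the values $\mu_b=1+\lfloor4\|v^b\|/s\rfloor$. Their sum is at most $q+4\sqrt q\|v\|/s\le2q$, so they occur together with probability at least $4^{-q}$. Condition on them.

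The scale in block $b$ lies between $4\|v^b\|$ and $s+4\|v^b\|$. Therefore

$$\sum_is_i^2\le2ps^2+64(p/q)\|v\|^2\le6\cdot4^j\omega^2.$$

Apply Lemma 4.2 in each block with $\lambda=4\alpha/\Lambda'$, obtaining $F_b$ and $\Xi_b$. Then $\Psi=\Psi_0+\Lambda'\sum_b\Xi_b$, where

$$\begin{aligned}\Psi_0&=\gamma+\tfrac{\Lambda'}2\|v\|^2-8\alpha\sum_is_i^2-2\alpha4^j\omega^2-6\alpha\omega^2\\&\ge\gamma+\tfrac\Lambda2\|v\|^2-50\alpha4^j\omega^2-6\alpha\omega^2\ \ge\ \gamma-56\alpha\omega^2.\end{aligned}$$

The last inequality uses (4.7) and $\Lambda/2=3200\,\alpha p/q$.

The event $F=\bigcap_bF_b$ has conditional probability at least $\mathrm e^{-q}$. On $F$ the vector $\zeta$ is compatible, and its blocks remain independent given $F$. Applying Lemma 4.2 to one block at a time gives $\mathbb E[\Psi_+\mid\mu,F]\ge2^{-q}(\Psi_0)_+$. Together with (4.8),

$$\mathbb EQ\ge(32\cdot4\cdot\mathrm e\cdot2)^{-q}(\gamma-56\alpha\omega^2)_+ .$$

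Finally, $256\,\mathrm e<700$ and $\alpha\omega^2=M_k/\alpha$. ∎

We can now state the main result. It bounds the proximal gap, the infeasibility and the KKT residual at the same iterate.

**Theorem 4.4.** *Under Assumptions 2.1, 2.2 and 4.1, run Algorithm 3.1 with the probes of Algorithm 4.1 and $\theta_0\ge\theta^*$. Put $\alpha=\alpha_0$, $\Delta_0=\varphi(x_0,\theta_0)-\min_C\varphi(\cdot,\theta_0)$, and*

$$L=6401\,\chi^2\alpha\,\frac{n-m}q,\qquad\mathcal R_k=\Gamma_L(x_k)+\|c(x_k)\|_1+\alpha\|d_k\|^2+\mathcal K_k^2/\alpha .$$

*Then, for every $K\ge1$,*

$$\sum_{k=0}^{K-1}\mathbb E\mathcal R_k\le710^q\Big(\Delta_0+\frac{45}\alpha\sum_{k=0}^{K-1}M_k\Big). \tag{4.9}$$

*In particular:*

*(i) If $\sum_kM_k<\infty$, then with probability 1, $\sum_k\mathcal R_k<\infty$ and every accumulation point is feasible and satisfies (1.2) with this $L$.*

*(ii) Let $0<\epsilon^2\le\min\{G^2,\alpha\Delta_0\}$. Take $K=\lceil2\cdot710^q\alpha\Delta_0/\epsilon^2\rceil$ and $N_k=\lceil90\cdot710^qG^2/\epsilon^2\rceil$. An independent uniform index $\hat k\in\{0,\dots,K-1\}$ satisfies $\mathbb E\mathcal R_{\hat k}\le\epsilon^2/\alpha$. The total number of samples is at most an absolute constant times*

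$$710^{2q}\,\alpha\Delta_0G^2\epsilon^{-4}.$$

*Proof.* By Lemma 3.2, $\theta_k=\theta_0$ and $\|c(x_k)\|_1\le P_k$ for all $k$. We claim that

$$\Gamma_L(x_k)\le P_k+700^q\,\mathbb E_kQ_k+56M_k/\alpha. \tag{4.10}$$

If $P_k\ge G^2/\alpha$, this follows from $\Gamma_L\le G^2/(2L)$. Suppose $P_k<G^2/\alpha$. Since $\theta_0\ge4\kappa G$, inequality (3.4) gives

$$P_k\ge\min\{G\kappa\|c(x_k)\|_1,\ G\kappa\eta,\ 2G^2/\alpha\}.$$

Here $G\kappa\eta\ge G\delta\ge4G^2/\alpha$, so the minimum is its first entry. Hence $G\kappa\|c(x_k)\|_1\le P_k$ and $\|c(x_k)\|_1<\eta$. Also $G\kappa H\le\theta_0H/4\le\alpha$, so $L\ge\chi^2\Lambda+G\kappa H$. Lemmas 3.3 and 4.3 now give (4.10).

By (3.2), $\alpha\|d_k\|^2\le2P_k$ and $\mathcal K_k^2/\alpha\le4P_k+2\|e_k\|^2/\alpha$. Consequently

$$\mathbb E\mathcal R_k\le(700^q+8)\,\mathbb E\max\{P_k,Q_k\}+58M_k/\alpha .$$

Lemma 3.1 gives $\sum_{k<K}\mathbb E\max\{P_k,Q_k\}\le\Delta_0+\frac{44}\alpha\sum_{k<K}M_k$, and (4.9) follows. Part (i) follows by monotone convergence and continuity of $c$ and $\Gamma_L$. Part (ii) follows by substitution, since iteration $k$ uses at most $124N_k$ samples. ∎

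**Remark 4.5.** For $q=1$, the dimension appears explicitly only in $L$. The order $\epsilon^{-4}$ is already necessary for finding a small gradient in smooth unconstrained stochastic optimization [1]. For $p\geq2$ and $q=\lceil\log p\rceil$, the dependence on $p$ is still polynomial and $L=O(\chi^2\alpha p/\log p)$.

Since $\Gamma_L\le G^2/(2L)$ always holds, the gap estimate in (ii) is informative once $\epsilon^2<\alpha G^2/(2L)$. The rescaled target $L\,\mathbb E\Gamma_L\le\epsilon^2$, analogous to the measure in [8], multiplies our sample bound by $(L/\alpha)^2$.

## 5. Lower bounds

Let $m=0$, and consider any randomized algorithm that makes at most $K$ queries and returns $\hat x\in C$. A query may be any point of $\mathbb R^n$. The oracle answers with the exact value of $r$ and an exact subgradient. We hide descent inside a spherical cap. The same mechanism limits oracle approximation of the diameter of a convex body to a factor of order $\sqrt{n/\log n}$ [6].

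**Theorem 5.1.** *Let $n\ge3$ and $L\ge1$. For every such algorithm the following hold.*

*(i) Let $C=[-2,2]^n$ and $K+1\le\frac12\exp(n/(24L))$. There is an instance with $\rho=G=2$ on which $\Gamma_L(\hat x)\ge1/(288L^3)$ with probability at least $1/2$.*

*(ii) Let $C=\{(z,t)\in\mathbb R^{n-1}\times\mathbb R:\|z\|\le t\le1\}$ and $K+1\le\frac12\exp((n-1)/18)$. There is a concave instance with $G=4$ on which $\Gamma_L(\hat x)\ge1/(10L)$ with probability at least $1/2$.*

*Proof.* If $u$ is uniform on the unit sphere of $\mathbb R^d$, then for $z\ne0$ and $0\le\vartheta<1$ [20],

$$\mathbb P(u^Tz\ge\vartheta\|z\|)\le\exp(-d\vartheta^2/2). \tag{5.1}$$

In each part we construct $r_0$, functions $r_u\le r_0$, and sets $O_u$. Outside $O_u$, the value and subgradients of $r_0$ are valid oracle answers for $r_u$. By (5.1), any fixed point will lie in $O_u$ with probability at most $1/(2K+2)$.

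Run the algorithm on $r_0$ and draw $u$ independently. With probability at least $1/2$, all queries and the output avoid $O_u$, and the run on $r_u$ is then identical. By averaging, this holds for some fixed $u$. It remains to bound the gap of $r_u$ at points $x\in C\setminus O_u$.

(i) Put $\sigma=1/(6L)$ and $\vartheta^2=\sigma/2$. Define

$$r_0(x)=\sqrt{1+\|x\|^2},\qquad r_u(x)=r_0(x)+\tfrac12\min\{0,\ \|x-u\|^2-1+\vartheta^2\}.$$

The function $r_u$ is 2-Lipschitz and $r_u-\|\cdot\|^2$ is concave. Let $O_u=\{x\ne0:u^Tx\ge\vartheta\|x\|\}$. Outside $O_u$ we have $\|x\|^2-2u^Tx+\vartheta^2>0$, so $r_u=r_0$ near $x$.

If $\|x\|\le\sigma$, take $y=\sigma u$. Then $r_u(x)\ge1$, $r_u(y)\le1+\sigma^2-3\sigma/4$ and $\|y-x\|\le2\sigma$. Hence

$$\Gamma_L(x)\ge3\sigma/4-3L\sigma^2=1/(24L).$$

If $\|x\|>\sigma$, take $y=x-\nabla r_0(x)/(2L)\in C$. Since $\nabla r_0$ is 1-Lipschitz and $r_u(y)\le r_0(y)$,

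$$\Gamma_L(x)\ge\frac{\|\nabla r_0(x)\|^2}{4L}\ge\frac{\sigma^2}{8L}=\frac1{288L^3}.$$

(ii) For a unit vector $u\in\mathbb R^{n-1}$, define

$$r_0(z,t)=2t-\|z\|,\qquad r_u(z,t)=2t-\max\{\|z\|,3u^Tz\}.$$

Both functions are concave, positively homogeneous and 4-Lipschitz. They agree outside $O_u=\{(z,t):z\ne0,\ u^Tz\ge\|z\|/3\}$. At such a point, an affine majorant touching $r_0$ also touches $r_u$ from above, so the oracle answers are valid.

Let $\sigma=1/(5L)$ and $x=(z,t)\in C\setminus O_u$, so that $r_u(x)\ge t$. Take $y=(1-\sigma/t)x$ if $t\ge\sigma$, and $y=\sigma(u,1)$ otherwise. In both cases $y\in C$, $r_u(x)-r_u(y)\ge\sigma$ and $\|y-x\|^2\le5\sigma^2$. Thus $\Gamma_L(x)\ge\sigma-\frac52L\sigma^2=1/(10L)$. ∎

**Remark 5.2.** Theorem 4.4 applies to all problems on the box in (i) with $\rho=G=2$, using $\delta=\chi=1$, $\alpha=8$ and $\Delta_0\le8\sqrt n$. Let $L_0=8\cdot6401$ and $L_0\le L\le n$, and take $q=\lceil L_0n/L\rceil$. The worst-case number of queries needed to reach $\mathbb E\Gamma_L(\hat x)\le1/(600L^3)$ then lies between

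$$\tfrac12\exp\big(n/(24L)\big)-1\qquad\text{and}\qquad n^{O(1)}\exp\big(O(n/L)\big).$$

It is polynomial in $n$ exactly when $L=\Omega(n/\log n)$. Part (ii) shows that for general convex $C$, no polynomially bounded $L$ allows a complexity polynomial in $n$ and the inverse accuracy.

## 6. Conclusions

Adding probes to stochastic SQP replaces the Clarke KKT conclusion of [21] by proximal stationarity. The number of samples per iteration grows only by a constant factor, and the linearized constraints need not be consistent. For polyhedral set constraints under LICQ, the proximal gap obeys a finite sample bound whose exponential dependence on $n/L$ has the optimal order.

The absolute constants have not been optimized, and the method has not been tested numerically. We do not know whether the factor $(L/\alpha)^2$ in Remark 4.5 is necessary. It would also be useful to estimate $\rho$, $H$ and $G$ during the run, for instance with the line search techniques of deterministic SQP [17].
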